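# Finite Difference Distributions for Random Matrices with Independent Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complex levels of an $N\times N$ matrix with i.i.d. entries $N^{-1/2}\xi$ are studied. The variable $\xi$ is centred, has variance one and all moments, and is either real or satisfies $\mathbb E\xi^2=0$. It may be discrete. Only bulk levels at mutual distance at least $N^{-1/2+\epsilon}$ are considered, and for real matrices they also stay away from the real axis and from each other's conjugates. Their correlation functions are shown to equal those of independent uniform points, with polynomially small relative error, at every resolution $N^{-D}$. Among sequences of $\ell>r\ge2$ such levels, the smallest value of $\max_i|\Delta^rZ_i|$ is found to be $N^{-\ell/(2(\ell-r))+o(1)}$. For complex matrices a Poisson limit with explicit universal intensity is derived. In particular, the smallest second difference has order $N^{-3/2}$ and a Rayleigh law. The results are compared with the Ginibre and Poisson ensembles.

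## I. Introduction

Random matrix theory models a complicated Hamiltonian by a matrix drawn at random, expecting the level statistics to forget how it was drawn. Without Hermiticity, the reference model is Ginibre's matrix of independent complex Gaussian entries [1]. For entries of variance $1/N$, its levels have joint density proportional to
$$\prod_{i<j}|z_i-z_j|^2\,e^{-N\sum_j|z_j|^2}.$$
They form a planar Coulomb gas, which fills the unit disc with density $N/\pi$ and spacing of order $N^{-1/2}$.

Duras [2] proposed to probe this gas by the second difference
$$\Delta^2Z_i=Z_{i+2}-2Z_{i+1}+Z_i,$$
and suggested studying higher differences $\Delta^rZ_i$. He read the peak of its density at the origin as a tendency of the levels towards equal spacing, which he called homogenisation. A direct test is to count the equally spaced patterns in the spectrum.

This test needs very fine information. Among $N$ independent points the smallest second difference has order $N^{-3/2}$, which is $N$ times less than the spacing. In a matrix of signs, changing one entry already moves a typical level by about $1/N$.

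Earlier results do not reach this precision beyond the Gaussian case.

- Bulk universality [3–6] concerns test functions on the scale $N^{-1/2}$. Asymptotic independence of resolvents at distant points, near that scale, was proved in [7].
- Far below the spacing, Erdős and Ji [8] bound the level density from above when the entries have a density.
- Han [9] treats discrete entries. He gives upper bounds for small singular values at two points, down to exponentially small scales, and excludes exact linear relations between two levels.
- Poisson limits for the smallest first differences of Ginibre matrices are in [10].

We obtain asymptotic equalities for any number of separated bulk levels, on every polynomial scale, with no smoothness of the entries. From them we derive the smallest differences of all orders.

The proof combines recent local laws with three older ideas. The net argument in Lemma 2 adapts the least common denominator method of Rudelson and Vershynin [11]; see also [9]. Proposition 5 uses a few random rows and columns, as Tao and Vu did for the least singular value [12]. Cook and Nguyen [13] used local limit theorems for a random analytic function in a similar way.

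Section II states the results, Sections III–V prove them, and Section VI compares the ensembles.

## II. Second and Higher Difference Distributions

Let $X=(N^{-1/2}\xi_{pb})$, where the $\xi_{pb}$ are independent copies of a fixed $\xi$ with $\mathbb E\xi=0$, $\mathbb E|\xi|^2=1$ and all moments finite. In the *real case* $\xi$ is real. In the *complex case* $\mathbb E\xi^2=0$. The levels $Z_1,\dots,Z_N$ are the eigenvalues of $X$, with multiplicity.

Fix $\tau>0$ and $0<\epsilon\le2/5$. Call $(z_1,\dots,z_m)$ *separated* if $|z_i|\le1-\tau$ and $|z_i-z_j|\ge N^{-1/2+\epsilon}$ for $i\ne j$. In the real case require also $|z_i-\bar z_j|\ge N^{-1/2+\epsilon}$ for all $i,j$.

**Theorem 1.** *For every $m$ there is $c=c(m,\epsilon)>0$ with the following property. Fix $D>0$ and let $N$ be large. Then every Borel set $S\subset\mathbb C^m$ of separated configurations satisfies*
$$(1-N^{-c})\Big(\frac N\pi\Big)^m|S^-|\le\mathbb E\,\#\{(i_1,\dots,i_m):(Z_{i_1},\dots,Z_{i_m})\in S\}\le(1+N^{-c})\Big(\frac N\pi\Big)^m|S^+|.$$
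*Here $|\cdot|$ is volume, $S^+$ is the $N^{-D}$-neighbourhood of $S$, and $S^-$ consists of the points whose $N^{-D}$-ball lies in $S$.*

For example, a disc of radius $N^{-100}$ around $i/2$ contains on average $(1+o(1))N^{-199}$ levels of a normalised $\pm1$ matrix. Some finite resolution is necessary, because for discrete $\xi$ the correlation measures are atomic.

Now fix $\ell>r\ge2$ and a closed disc $\Omega$ of radius $R$ inside the open unit disc. In the real case let $\Omega$ also lie in the open upper half-plane. A *chain* is a sequence of $\ell$ levels in $\Omega$ at mutual distance at least $N^{-1/2+\epsilon}$. Its *defect* is $\max_{i\le\ell-r}|\Delta^rZ_i|$.

To each set of levels forming a chain, assign the least defect of its orderings. List these numbers as $M_1\le M_2\le\cdots$, and put
$$\delta_N=N^{-\ell/(2(\ell-r))}.$$

**Theorem 2.** *In the real and complex cases, $N^{-a}\delta_N\le M_1\le N^a\delta_N$ with probability tending to one, for every $a>0$.*

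Let $\mathcal P\subset\mathbb C^\ell$ be the space of sequences with $\Delta^rz=0$. Let $\omega$ be the volume of $\mathcal P\cap\Omega^\ell$ in the coordinates $z_1,\dots,z_r$. Put $g=2^{r/2}$ if $r$ is even and $\ell=r+1$, and $g=2$ otherwise.

**Theorem 3.** *In the complex case, the points $M_j/\delta_N$ converge in distribution to a Poisson process on $[0,\infty)$ whose mean number of points in $[0,s]$ is*
$$\frac{\omega}{g\,\pi^r}\,s^{2(\ell-r)}.$$

For $r=2$ the chains approximate arithmetic progressions. Parametrising by the endpoints gives $\omega=\pi^2R^4/(\ell-1)^2$. Thus, in the complex case,
$$\mathbb P(M_1>s\delta_N)\to\exp\Big(-\frac{R^4s^{2(\ell-2)}}{2(\ell-1)^2}\Big).$$
For three levels this reads
$$\mathbb P\big(N^{3/2}\min|Z_i-2Z_j+Z_k|>s\big)\to e^{-R^4s^2/8},$$
where the minimum runs over separated triples in $\Omega$.

## III. N-dimensional Ensemble

### A. Known estimates

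An event holds *w.o.p.* (with overwhelming probability) if it fails with probability smaller than every power of $N$. We write $x\prec y$ if $|x|\le N^ay$ w.o.p. for every $a>0$. Throughout, $a$ is an arbitrarily small constant, and $C$ in $N^{Ca}$ does not depend on $a$.

Let $Y=X-z$ have singular values $\sigma_1\le\dots\le\sigma_N$, with $Yv_i=\sigma_iu_i$. Let $U_k$ and $V_k$ project onto the first $k$ left and right singular vectors. Put $O_{ij}=u_i^*v_j$. Let $G(\zeta)$ be the resolvent of the Hermitisation of $Y$, $F$ the upper right unit block, and $\langle\cdot\rangle$ the normalised trace. We use the following estimates, uniformly in deterministic $|z|\le1-\tau$.

**(E1)** These are standard consequences of the local laws [14]; see also [15, Sec. 3.1].

- W.o.p. $\|X\|\le3$, and $\sigma_i\asymp i/N$ for $i\ge N^a$.
- Intervals of length $1/N$ near $0$ contain $O_\prec(1)$ singular values. The disc of radius $N^{-1/2}$ around $z$ contains $O_\prec(1)$ levels.
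- $\|U_ke_b\|+\|V_ke_b\|\prec\sqrt{k/N}$ for coordinate vectors $e_b$.
- For $\eta=N^{a-1}$, principal submatrices of fixed size of $\eta(YY^*+\eta^2)^{-1}$ are at least $c$ w.o.p.
- With the least singular value bound of [16], $\Psi(z):=\log|\det Y|^2-N(|z|^2-1)\prec1$.

**(E2)** By [17, Theorem 2.2], $O_{ij}\prec N^{-1/2}+1_{i=j}\,i/N$ for $i,j\le cN$. Hence $\|U_jV_k\|\prec\sqrt{jk/N}$ for all $j,k$.

**(E3)** For $|\zeta|\le N^{-2/3}$ and $\operatorname{Im}\zeta\ge N^{a-1}$,
$$\Gamma(\zeta):=N\bar z+\sum_i\frac{\sigma_iO_{ii}}{\sigma_i^2-\zeta^2}\prec(\operatorname{Im}\zeta)^{-1/2}.$$
This is the averaged law $\langle(G-M)\mathring F\rangle\prec N^{-1}(\operatorname{Im}\zeta)^{-1/2}$ for one regular observable [17, Sec. 4]. Indeed, $F$ differs from its regular part $\mathring F$ by $O(|\zeta|)$ times the identity. The relevant entry of the deterministic approximation $M$ is $-\bar z+O(|\zeta|)$.

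**(E4)** By [15, Eq. (1.8), Theorem 3.5], $\langle\operatorname{Im}G^z(i\eta)\operatorname{Im}G^{z'}(i\eta)\rangle\prec|z-z'|^{-2}$ for $\eta\ge N^{a-1}$. Taking $\eta\asymp k/N$ gives, for $k\le N^{1/5}$,
$$\|U_k^zU_k^{z'}\|+\|V_k^zV_k^{z'}\|\prec\frac{k}{\sqrt N|z-z'|}.$$

**(E5)** In the complex case, for $N^{a-1}\le\eta\le1$, one has $\langle(\operatorname{Im}G\,F\operatorname{Im}G\,F^*)^p\rangle\prec\eta^{1-p}$ at $\zeta=i\eta$ for each $p$. For $p=1$ there is a matching lower bound. See [6, Theorem 1.3 and Definition 1.2(c),(e)], where $z$ is fixed; the bounds depend on $z$ only through $1-|z|$. Since $p$ is arbitrary,
$$\|U_kV_k\|\prec\sqrt{k/N},\qquad\sum_{i,j}\frac{\eta^2|O_{ij}|^2}{(\sigma_i^2+\eta^2)(\sigma_j^2+\eta^2)}\ge cN\quad\text{w.o.p.}$$

Only Theorem 3 uses (E5). After rescaling, all these estimates apply to the principal minors below.

### B. Removing a few rows

Fix $K$, and let $\Pi$ delete the last $K$ coordinates. Write $A=\Pi X$ and $A_z=\Pi(X-z)$. If $A_z$ has full rank, let $A_z^+$ be its pseudoinverse and put
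$$T=A_z^+\Pi,\qquad\Theta=1+\|A_z^+\|/N.$$
Otherwise put $\Theta=\infty$.

**Lemma 1.** *W.o.p. every unit vector $n\in\ker A_z$ satisfies $\|(1-V_k)n\|\le N^ak^{-1/2}$ for all $k$, and*
$$\|T^pn\|_\infty\le N^{a-1/2}(N^{a+1/2}\Theta)^p\qquad(p\ge0).\tag{1}$$
*Moreover, the spectral radius of $T$ is at most $N^{a+1/2}\Theta$. Statements involving $T$ assume $\Theta<\infty$.*

*Proof.* Define the norms
$$\|y\|_+=\max_{k\ge0}\sqrt{k+1}\,\|(1-V_k)y\|,\qquad\|x\|_-=\max_{k\ge1}\sqrt{N/k}\,\|U_kx\|.$$
Split $y$ into dyadic blocks of right singular vectors. Then (E1) and (E2) give, simultaneously for all $y$,
$$\sqrt N\|y\|_\infty+\|y\|_-\prec\|y\|_+.\tag{2}$$

Suppose $A_zy=\Pi x$. Then $Yy=x+e$, with $e$ supported on the last $K$ coordinates. Put $H=(YY^*+\eta^2)^{-1/2}$ with $\eta=N^{a-1}$. By (E1),
$$c\eta^{-1/2}\|e\|\le\|He\|\le\|y\|+\|Hx\|\le\|y\|+C\sqrt N\|x\|_-.$$
Also $\|e\|_-\prec\|e\|$. For $k\ge N^a$, dyadic summation gives $\|(1-V_k)y\|\le C\sqrt{N/k}\,\|x+e\|_-$. Therefore
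$$\|y\|_+\prec\|y\|+\sqrt N\|x\|_-.\tag{3}$$

Next take $k=\lceil N^a\rceil$ and $y_1=\sum_{i>k}\sigma_i^{-1}(u_i^*x)v_i$. Then $Tx=A_z^+A_zy_1+A_z^+\Pi U_kx$, so $\|Tx\|\prec\sqrt N\Theta\|x\|_-$. With (2) and (3), this bounds the norm of $T$ with respect to $\|\cdot\|_+$ by $O_\prec(\sqrt N\Theta)$. Finally, (3) with $x=0$ gives $\|n\|_+\prec1$. ∎

Combine Lemma 1 with (E4) and optimise $k$. For unit vectors $n\in\ker A_z$ and $n'\in\ker A_{z'}$ we get
$$|n^*n'|\prec(\sqrt N|z-z'|)^{-1/3}+N^{-1/10}.\tag{4}$$
In the real case $\bar n\in\ker A_{\bar z}$, so (4) also controls $n^Tn'$.

### C. Absence of arithmetic structure

Let $\varphi(t)=\mathbb Ee^{i\operatorname{Re}(t\xi)}$, and define
$$Q(v)=\sum_b(1-|\varphi(v_b)|^2),\qquad\operatorname{Var}(v)=\tfrac12\big(\|v\|^2+\operatorname{Re}(v^Tv\,\mathbb E\xi^2)\big).$$
Then $\prod_b|\varphi(v_b)|\le e^{-Q(v)/2}$ and $Q(v)\le\|v\|^2$.

The function $\sqrt Q$ is even and subadditive, because
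$$2Q(v)=\sum_b\mathbb E\,|1-e^{i\operatorname{Re}v_b(\xi-\xi')}|^2$$
for an independent copy $\xi'$. If $\|v\|_\infty\le c$, Taylor expansion gives
$$Q(v)\ge c\operatorname{Var}(v)\ge\tfrac c2\|\operatorname{Re}v\|^2.\tag{5}$$

Put $\kappa_0=1/(50m)$. Call unit vectors $n_1,\dots,n_m$ *admissible* if $\|n_j\|_\infty\le N^{\kappa_0-1/2}$ and if $v(t)=\sum_jt_jn_j$ satisfies $\operatorname{Var}v(t)\ge N^{-2\kappa_0}|t|^2$ for all $t\in\mathbb C^m$.

**Lemma 2.** *Fix $m,K,D$, and let $z_1,\dots,z_m$ be deterministic points of the unit disc. W.o.p. every admissible tuple with $n_j\in\ker A_{z_j}$ satisfies*
$$Q(v(t))\ge c\min\{\operatorname{Var}v(t),N^{1/5}\}\qquad(|t|\le N^D).$$

*Proof.* For $|t|\le N^{1/3}$ this is (5). Put $\gamma=N^{1/10}$. For an admissible tuple, let $\rho$ be the least $|t|\ge N^{1/3}$ with $Q(v(t))\le\gamma^2$. It suffices to exclude $\rho\in[\rho_0,2\rho_0)$ for each of $O(\log N)$ values $\rho_0\in[N^{1/3},N^D]$. Put $s=\gamma/\rho_0$.

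*The net.* Round the minimising $t$ to Gaussian integers. This leaves polynomially many choices of $t$, and $Q(v(t))\le4\gamma^2$. Fix one choice, with $|t_1|\ge c\rho_0$, say.

Classify the corresponding tuples by recording:

- a square of side $s/\sqrt N$ for each coordinate of $n_2,\dots,n_m$;
- a rectangle of small constant width and height $\gamma/\sqrt N$ for each coordinate of $v(t)$.

The number of choices for a square is at most $C(N^{\kappa_0}/s)^2$. For a rectangle it is at most
$$C(1+\rho_0N^{\kappa_0-1/2})N^{\kappa_0}/s\le CN^{-1/5}(N^{\kappa_0}/s)^2.$$
So there are at most $[CN^{-1/5}(N^{\kappa_0}/s)^{2m}]^N$ classes.

For two tuples in one class, subadditivity gives $Q(v(t)-v'(t))\le16\gamma^2$. By (5), $\|v(t)-v'(t)\|\le C\gamma$. Hence $\|n_j-n_j'\|\le Cs$ for every $j$, including $j=1$.

*The union bound.* Choose a deterministic representative $(n_j')$ in each class. If $\|X\|\le3$ and the class contains a kernel tuple, then the independent vectors
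$$y_p=\sqrt N\big((A_{z_j}n_j')_p\big)_{j\le m},\qquad p\le N-K,$$
satisfy $\sum_p|y_p|^2\le CNs^2$. Fourier transformation gives
$$\mathbb Ee^{-|y_p|^2/s^2}\le Cs^{2m}\int e^{-s^2|t|^2/4-Q(v'(t))/2}\,dt\le Cs^{2m}N^{2m\kappa_0}.$$
Here we use (5) for $|t|\le N^{1/3}$, the bound $Q>\gamma^2$ up to $|t|=\rho_0$, and the Gaussian factor beyond.

By Markov's inequality and a union bound, the total probability is at most $N^{O(1)}(CN^{4m\kappa_0-1/5})^N$. Since $4m\kappa_0<1/5$, this is negligible. ∎

We shall use Esseen's inequality. If a random vector in $\mathbb C^d$ has characteristic function $\psi$, then a ball of radius $s$ has probability at most $Cs^{2d}\int_{|t|\le1/s}|\psi|$.

**Lemma 3.** *Fix $K\ge0$ and $D$, and let $z$ be a separated point. Then $\mathbb P(\Theta>x)\le Cx^{-2K-2}\log N$ for $2\le x\le N^D$. For $K=0$ this concerns $\Theta=1+1/(N\sigma_1)$.*

*Proof.* Let $d_p/\sqrt N$ be the distance of row $p$ of $A_z$ from the span of the other rows. The kernel of those rows contains $K+1$ orthonormal vectors. Apply Lemmas 1 and 2 with $K+1$ deleted rows and $m=1$, using (4) in the real case. Esseen's inequality gives $\mathbb P(d_p\le s)\le Cs^{2K+2}$ for $s\ge N^{-D-1}$.

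Since $\|A_z^+\|_{HS}^2=N\sum_pd_p^{-2}$, Jensen's inequality gives
$$(\Theta-1)^{2K+2}\le N^{-1}\sum_pd_p^{-2K-2}.$$
Discard the event $\min_pd_p\le N^{-D-1}$ and apply Markov's inequality. ∎

### D. A determinant of fixed size

Take deterministic bulk points $z_1,\dots,z_m$, and give the objects attached to $z_j$ the index $j$. Let $\mathcal E$ be the event that $\|A\|\le3$, all $\Theta_j\le N$, and (1) and the spectral radius bound hold at each $z_j$. It depends only on $A$.

On $\mathcal E$, let $\mathbf n_j$ be an orthonormal $N\times K$ basis of $\ker A_{z_j}$. For $|w-z_j|\le\varrho_j:=(2N^{a+1/2}\Theta_j)^{-1}$ define
$$\mathbf n_j(w)=(1-(w-z_j)T_j)^{-1}\mathbf n_j,\qquad W_j(w)=\text{the last $K$ rows of }\sqrt N(X-w)\mathbf n_j(w).$$
Then $A_w\mathbf n_j(w)=0$. Multiplying $X-w$ by the square matrix $[A_{z_j}^+,\mathbf n_j(w)]$ gives a block triangular matrix, and hence
$$|\det(X-w)|=N^{-K/2}\,|\det(1-(w-z_j)T_j)|\,|\det W_j(w)|\prod_i\sigma_i(A_{z_j}).\tag{6}$$
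So the levels in this disc are the zeros of $\det W_j$.

The last $K$ rows of $X$ are independent of $A$. Applying (1) and a moment bound to each Taylor coefficient shows that $\|W_j\|\le N^{2a}$ on the disc, w.o.p.

Now fix $w_j$ with $|w_j-z_j|\le N^{-2}$. The columns of $\mathbf n_j(w_j)$ are almost orthonormal. Given $A$, the characteristic function of $(W_j(w_j))_j$ is
$$\psi(t,w)=e^{i\vartheta(t,w)}\prod_{p\le K}\prod_{b\le N}\varphi(v_b^p),\qquad v^p=\sum_j\mathbf n_j(w_j)t_j^p,\quad t_j^p\in\mathbb C^K.\tag{7}$$
The phase $\vartheta$ comes from the last $K$ rows of $-\sqrt Nw_j\mathbf n_j(w_j)$.

Suppose that, for some $\alpha\ge N^{-\kappa_0}$,
$$\operatorname{Var}\Big(\sum_jn_j\Big)\ge\alpha^2\sum_j\|n_j\|^2\qquad\text{for all }n_j\in\ker A_{w_j}.\tag{8}$$
For separated points, (4) gives (8) w.o.p. with $\alpha$ constant. Under (8), Lemma 2 gives w.o.p., for any fixed $D'$,
$$\sum_pQ(v^p)\ge c\min\{\alpha^2|t|^2,N^{1/5}\}\qquad(|t|\le N^{D'}).\tag{9}$$

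The set $\{\|W\|\le1,\ |\det W|\le s\}$ of $K\times K$ matrices has volume $O(s^2)$. Indeed, for a complex Gaussian matrix, $|\det|^2$ is a product of independent Gamma variables with parameters $1,\dots,K$. Esseen's inequality and (9) therefore give, for $s_j\ge N^{1-D'}$,
$$\mathbb P\big(\|W_j(w_j)\|\le N^{2a},\ |\det W_j(w_j)|\le s_j\ \ \forall j\ \big|\ A\big)\le N^{Ca}\alpha^{-2mK^2}\prod_js_j^2.\tag{10}$$

## IV. Correlation Functions

Let $\phi\ge0$ be smooth, radial and supported in the unit disc, with integral one. Put $\phi_\delta=\delta^{-2}\phi(\cdot/\delta)$ and
$$\rho_\delta(z_1,\dots,z_m)=\mathbb E\prod_j\sum_i\phi_\delta(Z_i-z_j).$$
We first show that $\rho_\delta$ is almost constant below the spacing. We then compute its average just below the spacing.

### A. Regularity

**Proposition 4.** *Let $\delta=N^{-D}$ with $D\ge2$. For every $a>0$ and large $N$, $|\nabla\rho_\delta|\le N^{m+1/2+a}$ on separated configurations.*

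*Proof.* Take $K\ge m+(2m+1)D$. Differentiate inside the expectation. The result is bounded by $CN^m\delta^{-2m-1}$, so by Lemma 3 the complement of $\mathcal E$ contributes $O(1)$.

On $\mathcal E$ we use $\Delta\log|w|^2=4\pi\delta_0$ and (6). Up to $O(1)$, a first derivative of $\rho_\delta$ is a constant multiple of
$$\mathbb E\,1_{\mathcal E}\int\mathcal D\Big[\prod_j\phi_\delta(w_j-z_j)\Big]\prod_j\log|\det W_j(w_j)|^2\,dw.\tag{11}$$
Here $\mathcal D=\partial\,\Delta_{w_1}\cdots\Delta_{w_m}$ has order $2m+1$.

*Regularisation.* Let $\chi$ be a smooth compactly supported cutoff equal to one on $\|W\|\le1$. Replace the product of logarithms by
$$h(W)=\prod_j\chi(N^{-2a}W_j)\log(|\det W_j|^2+N^{-B}).$$
By (6),
$$|\log|\det W_j(w)||\le CN\log N+\sum_i|\log|Z_i-w||.$$
So its moments, averaged over the $\delta$-disc, are polynomially bounded, with exponents independent of $B$. By (10), $|\det W_j|^2\le N^{-B/2}$ has probability at most $N^{1-B/2}$. Outside this event, and w.o.p., each logarithm changes by at most $N^{-B/2}$. For large fixed $B$, the replacement therefore changes (11) by $O(1)$.

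*Differentiation.* Integrate by parts, and write $\mathbb E[h\mid A]$ as a constant times $\int\hat h(t)\psi(t,w)\,dt$. We have $\|\hat h\|_\infty\le N^{Ca}$. The derivatives of $h$ of order $p$ are bounded by $C_pN^{C'(p+1)}$, with $C'$ independent of $p$. Hence $\hat h$ is negligible, with arbitrarily fast decay, beyond some $|t|=N^{D'}$.

Put $\Theta=\max_j\Theta_j$. By (1), a $w$-derivative of order $k$ of $v_b^p$ is at most
$$N^{Ca}|t|N^{-1/2}(\sqrt N\Theta)^k.$$
The same bound without the factor $N^{-1/2}$ holds for $\vartheta$.

The derivatives of $\varphi$ are bounded, and $|\nabla\varphi(v)|\le|v|$ because $\xi$ is centred. So a factor $\varphi(v_b^p)$ in (7), differentiated $k\ge1$ times, is at most
$$N^{Ca}(1+|t|)^{2k}N^{-1}(\sqrt N\Theta)^k.$$
The factor $N^{-1}$ compensates the $KN$ choices of $(p,b)$. At most $2m+1$ factors are differentiated, so
$$|\mathcal D\psi|\le N^{Ca}(1+|t|)^{4m+2}(\sqrt N\Theta)^{2m+1}e^{-\sum_pQ(v^p)/2}.$$

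For each fixed $w$, integrate in $t$ using (9). The event where (9) fails is negligible, since all quantities are polynomially bounded. Finally, Lemma 3 gives $\mathbb E\,1_{\mathcal E}\Theta^{2m+1}\le C\log N$. ∎

### B. The scale of the spacing

**Proposition 5.** *There is $c=c(m,\epsilon)>0$ with the following property. Let $(z_j)$ be separated and $N^{-1}\le\lambda\le N^{-1/2}$. Let $f_j$ be smooth and supported in $|w-z_j|\le2\lambda$, with $|\nabla^pf_j|\le C\lambda^{-p}$ for $p\le2$. Then*
$$\mathbb E\prod_j\Big(\sum_if_j(Z_i)-\frac N\pi\int f_j\Big)=O(N^{-c}).$$

*Proof.* The $j$th factor equals $(4\pi)^{-1}\int\Delta f_j\,\Psi$. Let $w_j$ be independent and uniform in the discs, and put $\theta_j=\lambda^2\Delta f_j(w_j)=O(1)$. We must bound $\mathbb E\prod_j\theta_j\Psi(w_j)$. The average over $w_j$ makes all moments of $\Psi(w_j)$ polynomially bounded. By (E1) they are then at most $N^a$.

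*Step 1: a Gaussian border.* Put $k=\lfloor N^{\epsilon/20}\rfloor$ and $L=\lfloor k^{1/(100m)}\rfloor$. Write
$$X=\begin{pmatrix}X'&X_{12}\\X_{21}&X_{22}\end{pmatrix},$$
with $X_{22}$ of size $L$. Singular data now refer to $X'-w$, and $s_i=N\sigma_i$. Let $\mathcal E'$ be the event that $\|X'\|\le3$ and $s_i\asymp i$ for all $i\ge L^{1/8}$ and all $w$ in the discs. It holds w.o.p.

Schur's formula gives $|\det(X-w)|=|\det(X'-w)|\,|\det S(w)|$, where
$$S(w)=w-X_{22}+\sum_i\frac{\mathbf a_i\mathbf b_i^T}{s_i},\qquad\mathbf a_i=\sqrt NX_{21}v_i,\quad\mathbf b_i^T=\sqrt Nu_i^*X_{12}.$$
Define $\hat S_j=z_j+\sum_{i\le k}\hat{\mathbf a}_i\hat{\mathbf b}_i^T/s_i(w_j)$, using standard complex Gaussian vectors that are independent for different $i$ and $j$. We compare $S(w_j)$ with $\hat S_j$, given $X'$ and the $w_j$.

The omitted terms $i>k$ have expected squared Hilbert–Schmidt norm at most $CL^2/k$. By Lemma 3, $s_1\ge k^{-1/20}$ except with probability $Ck^{-1/10}\log N$.

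Each row of $X_{21}$ produces $mk$ coordinates of the vectors $\mathbf a_i$. They form a sum of independent random vectors whose third moments add up to $O_\prec(k^{3/2}N^{-1/2})$, by (E1). By (E4), their covariances differ from the standard complex ones by $O_\prec(kN^{-\epsilon})$. In the real case we apply (E4) also at conjugate points. The same holds for the columns of $X_{12}$.

Yurinskii's coupling [18] matches a sum of independent centred vectors in $\mathbb R^d$ to a Gaussian vector with the same covariance. The distance exceeds $3x$ with probability $O(B(1+|\log B|))$, where $B$ is $dx^{-3}$ times the sum of third moments. Taking $x=k^{-3}$ matches all coordinates to within $k^{-2}$, outside probability $k^{-1}$. Altogether,
$$\|S(w_j)-\hat S_j\|\le Ck^{-1/4}\quad\text{outside probability }Ck^{-1/20}.$$

For a standard Gaussian $L\times L$ matrix plus any fixed matrix, the norm of the inverse exceeds $x$ with probability at most $L^2/x^2$. This follows from the distances between rows. Factor the terms $i\le L$ of $\hat S_j$ as a product of two Gaussian matrices with a diagonal matrix between them, and apply this bound twice. On $\mathcal E'$ we obtain
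$$\mathbb P(\|\hat S_j^{-1}\|>CLx^2)\le2L^2/x^2.\tag{12}$$

Let $\hat\Psi_j$ be $\Psi(w_j)$ with $S(w_j)$ replaced by $\hat S_j$. Taking $x^2=k^{1/10}$ in (12) gives $|\Psi(w_j)-\hat\Psi_j|\le k^{-1/20}$ outside probability $Ck^{-1/20}$.

All fixed $L^p$ norms of $1_{\mathcal E'}\hat\Psi_j$ are at most $L^2$. Here we use (E1) for $X'$ and (12). We also use that $\log_+(1/s_1)$ has moments at most $N^a$, by Lemma 3 and $\sigma_1\ge4^{-N}|\det(X'-w_j)|$.

By Hölder's inequality, replacing every $\Psi(w_j)$ by $\hat\Psi_j$ costs $O(L^{2m}k^{-1/40})=O(k^{-1/200})$. By conditional independence, it remains to bound
$$\mathbb E\,1_{\mathcal E'}\prod_j\int\nabla f_j\cdot\nabla\bar\Psi_j,\tag{13}$$
where $\bar\Psi_j(w)=\mathbb E[\hat\Psi_j\mid X',w_j=w]$.

*Step 2: the conditional mean is flat.* Drop the index $j$. Up to a constant,
$$\bar\Psi(w)=\Phi(s_1,\dots,s_k)+\sum_{i>k}\log s_i^2-N|w|^2,\qquad\Phi=\mathbb E\log\Big|\det\hat S\prod_{i\le k}s_i\Big|^2.$$
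The function $\Phi$ is symmetric and plurisubharmonic in $s\in\mathbb C^k$, and depends only on the moduli $|s_i|$. It is therefore convex in the variables $\log s_i$. Consequently the numbers $p_i=\frac12s_i\,\partial\Phi/\partial s_i$ increase with $i$.

Let $\hat S_{(i)}$ omit the $i$th term of $\hat S$. Averaging over the phase of $\hat{\mathbf b}_i$ by Jensen's formula gives
$$p_i=\mathbb P\big(|\hat{\mathbf b}_i^T\hat S_{(i)}^{-1}\hat{\mathbf a}_i|<s_i\big)\le\min\big\{1,\ s_i\,\mathbb E\|\hat S_{(i)}^{-1}\hat{\mathbf a}_i\|^{-1}\big\}.$$
The matrix $\hat S_{(i)}$ is the sum of a matrix of rank at most $L/2$ and a matrix $B$ with $\mathbb E\|B\|_{HS}^2\le CL$. Thus at least $L/4$ of its singular values are at most $C\|B\|_{HS}/\sqrt L$. It follows that
$$p_i/s_i\le CL^{-1/2}.\tag{14}$$
In particular, $\bar\Psi$ has a polynomial Lipschitz constant on $\mathcal E'$.

For almost every $w$ we have $\partial_w\sigma_i=-O_{ii}/2$. Setting $p_i=1$ for $i>k$, we get
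$$-\partial_w\bar\Psi=N\bar w+\sum_ip_iO_{ii}/\sigma_i.$$
By (14) and (E2), the terms $i\le L^{1/4}$ contribute $O_\prec(\sqrt NL^{-1/4})$. Since the $p_i$ increase, the rest is a convex combination of
$$\Gamma_q=N\bar w+\sum_{i>q}O_{ii}/\sigma_i,\qquad\lfloor L^{1/4}\rfloor\le q\le k.$$

We claim that $\Gamma_q\prec\sqrt{N/q}$. Choose $\rho$ within $1/N$ of $\sigma_q$ and at distance at least $N^{-1-a}$ from all singular values. The mean of the even function $\Gamma(\zeta)$ over $|\zeta|=\rho$ equals
$$N\bar w+\sum_{\sigma_i>\rho}O_{ii}/\sigma_i=\Gamma_q+O_\prec(\sqrt N/q).$$
By (E3), the arcs with $|\operatorname{Im}\zeta|\ge N^{a-1}$ contribute $O_\prec(\rho^{-1/2})$. The remaining arcs have relative length $O(N^a/q)$. On them, (E1) and (E2) give
$$|\Gamma(\zeta)-\Gamma(i\rho)|\le\sum_i\frac{2\rho^2|O_{ii}|}{|\sigma_i-\rho|(\sigma_i^2+\rho^2)}\prec N^{1/2+a}.$$
This proves the claim.

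Hence $\nabla\bar\Psi\prec\sqrt NL^{-1/8}$. Since $\int|\nabla f_j|\le CN^{-1/2}$, the quantity (13) is $O(L^{-1/9})$. ∎

### C. Proof of Theorem 1

Take $\delta=N^{-D-2}$. Let $c$ be valid in Proposition 5 for up to $m$ points, and put $\lambda=N^{-1/2-c/(4m)}$. Apply that proposition to $f_j=\lambda^2(\phi_\delta*\phi_\lambda)(\cdot-z_j)$, for all subsets of the indices. Expanding the product gives
$$\rho_\delta*\phi_\lambda^{\otimes m}=(N/\pi)^m\big(1+O(N^{-c/2})\big).$$
By Proposition 4, removing the convolution costs at most
$$C\lambda N^{m+1/2+a}=CN^{m-c/(4m)+a}.$$
Both estimates hold near $S$, after slightly decreasing $\tau$ and $\epsilon$. Integrating $\rho_\delta$ over $S^-$ and over $S^+$ gives the two bounds. ∎

## V. Smallest Differences

### A. Volumes and symmetries

The map $z\mapsto(z_1,\dots,z_r,\Delta^rz_1,\dots,\Delta^rz_{\ell-r})$ has Jacobian one. Thus the sequences in $\Omega^\ell$ with defect at most $x\to0$ have volume $(\omega+o(1))(\pi x^2)^{\ell-r}$.

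By Lagrange interpolation, any $r$ coordinates parametrise $\mathcal P$. The sequences having two terms within $\beta:=N^{-1/10}$ form a vanishing fraction of this volume.

All configuration sets below are semialgebraic of bounded complexity. Their boundary layers in Theorem 1 are therefore negligible for large $D$. In particular, the mean number of chains with defect at most $s\delta_N$ is asymptotic to
$$\mu=\omega\pi^{-r}s^{2(\ell-r)}.\tag{15}$$

Permutations that do not preserve $\mathcal P$ produce tubes with negligible overlap. Exactly $g$ permutations preserve $\mathcal P$, and they preserve the defect:

- For $\ell=r+1$, they must map the coefficients $(-1)^j\binom rj$ to themselves up to a common sign. This gives $2^{r/2}$ permutations for even $r$ and two for odd $r$.
- For $\ell\ge r+2$, such a permutation acts linearly on the points $(1,j,\dots,j^{r-1})$, $j\le\ell$. It preserves the unique rational normal curve through them [19]. It also fixes the first coordinate, hence the point at infinity of the curve. So it is affine in $j$, and is the identity or the reversal.

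### B. Proof of Theorem 2

The lower bound follows from (15) with $s=N^{-a}$.

For the upper bound take $s=N^a$, with $a$ so small that $s\delta_N=o(N^{-1/2})$. Let $H$ count the chains with defect at most $s\delta_N$ and mutual distances at least $\beta$. Then $\mathbb EH\sim\mu$.

Call two levels *close* if their distance is at most $N^{-1/2+a'}$, where $a'\ll a$. A level is close to itself, and w.o.p. to at most $N^{3a'}$ levels. By Theorem 1, pairs of chains with no close levels contribute $(1+o(1))\mu^2$ to $\mathbb EH^2$.

For a set $J$ of positions, let $H_J$ count pairs of chains having the same levels in the positions $J$. Consider pairs in which the positions $J$ of one chain are close to the positions $J'$ of the other. Sum over the levels in these positions and use $2xy\le x^2+y^2$. The number of such pairs is at most $N^{3a'\ell}(H_J+H_{J'})$.

If $|J|\ge r$, interpolation shows that the two chains in $H_J$ are close in every position. Then $H_J\le N^{3a'\ell}H$.

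If $1\le|J|<r$, the pairs in $H_J$ with no further close levels have mean number $O(\mu^2N^{-|J|})$, by Theorem 1. The other pairs are controlled by larger sets $J$.

Downward induction on $|J|$ gives
$$\mathbb EH^2\le(1+o(1))\mu^2+N^{Ca'}(\mu+\mu^2/N)=(1+o(1))\mu^2.$$
Chebyshev's inequality finishes the proof. ∎

### C. Nearby pairs of levels

For Theorem 3 we must also exclude clusters of nearly identical chains, which Theorem 1 does not see. From now on we are in the complex case.

Fix $m$ and $D\ge2$, then $K\ge3mD$, and finally a sufficiently small $\kappa>0$. Write $A=[X',X_{12}]$, with $X'$ square.

**Lemma 6.** *Let $z$ be a bulk point and $N^{-1/2-\kappa}\le|h|\le N^{-1/2+\kappa}$, both deterministic. W.o.p., if $\sigma_1(X'-z)\ge N^{-1-\kappa}$, then every unit vector of $\ker A_z$ has distance at least $N^{-20\kappa}$ from $\ker A_{z+h}$.*

*Proof.* Let $(y,t)\in\ker A_z$ be a unit vector, and let $(y',t')\in\ker A_{z+h}$ have norm at most $2$. Here $t,t'\in\mathbb C^K$. Independence gives
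$$\|(X'-z)^{-1}X_{12}\|\prec N^{-1/2}\|(X'-z)^{-1}\|_{HS}\prec N^{1/2+\kappa}.$$
Hence $|t|\ge N^{-1/2-2\kappa}$.

In the singular bases of $X'-z$, the matrix $X'-z-h$ is $\Sigma-hO$, with $\Sigma$ diagonal. Let block $0$ contain the indices up to $k=\lfloor N^{8\kappa}\rfloor$, and block $1$ the rest. Dyadic summation of (E5) gives
$$\|\Sigma_1^{-1/2}O_{11}\Sigma_1^{-1/2}\|\prec\sqrt{N/k},\qquad\|\Sigma_1^{-1/2}O_{10}\|+\|O_{01}\Sigma_1^{-1/2}\|\prec1.$$
We can therefore eliminate block $1$ and obtain
$$Y_hy_0'=-PX_{12}t',\qquad Y_h=\Sigma_0-hO_{00}+O_\prec(|h|^2).$$
The matrix $P$ depends only on $X'$ and is the identity on block $0$. Also $\|Y_h\|\le Ck/N$.

Since $y_0=-\Sigma_0^{-1}(X_{12}t)_0$, we can write
$$Y_h(y_0'-y_0)=\sum_{p\le K}B_px_p,\tag{16}$$
where the $x_p$ are the columns of $X_{12}$. Choose $p$ with $|t_p|$ maximal. The restriction of $B_p$ to block $0$ is
$$(t_pY_h-t_p'\Sigma_0)\Sigma_0^{-1}=t_ph\big(\nu\Sigma_0-O_{00}+O_\prec(|h|)\big)\Sigma_0^{-1},\qquad\nu=\frac{t_p-t_p'}{t_ph}.$$

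We claim that, for every $\nu$, at least $\sqrt k$ singular values of $\nu\Sigma_0-O_{00}$ exceed $k^{1/4}N^{-1/2}$. By (E5), $\|O_{00}\|\le k^{0.55}N^{-1/2}$. So the claim is clear if $|\nu|\sigma_{\lceil k/2\rceil}\ge k^{0.6}N^{-1/2}$.

Otherwise the matrix has norm at most $Ck^{0.6}N^{-1/2}$. Use the lower bound in (E5) with $\eta=k^{0.99}/N$. The indices beyond $k$ contribute $O_\prec(Nk^{-0.01})$ to that sum, and the diagonal terms are negligible by (E2). Thus the off-diagonal part of $O_{00}$ has squared Hilbert–Schmidt norm at least $k^{1.9}/N$. Comparing the two norms proves the claim.

Since $k^{1/4}N^{-1/2}\gg N^a|h|$, the matrix $B_p$ has at least $\sqrt k$ singular values larger than $c|t||h|k^{-3/4}\sqrt N$.

Fix $(t,t')$, and condition on $X'$ and the other columns. The projection of $x_p$ onto a subspace of dimension $\lceil\sqrt k\rceil$ is w.o.p. at distance at least $\frac12k^{1/4}N^{-1/2}$ from any prescribed point. This follows from the usual moment bounds for linear and quadratic forms. So (16) has norm at least $c|t||h|k^{-1/2}$.

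A net of polynomial size makes this bound uniform in $(t,t')$. Therefore
$$\|y_0'-y_0\|\ge cN|t||h|k^{-3/2}\ge cN^{-15\kappa}.\qquad∎$$

Tile the plane by squares of side $\delta=N^{-D}$. For a centre $z$, let $F(z)$ be the event that its square contains a level. Call $z$ *exceptional* if $\sigma_1(X'-z)<N^{-1-\kappa}$, or if at least two levels lie within $2N^{-1/2-\kappa}$ of $z$.

**Lemma 7.** *Let $z_1,\dots,z_m$ be bulk centres and $F_*=\bigcap_jF(z_j)$.*

*(a) If the mutual distances are at least $\beta/4$, then*
$$\mathbb P(F_*,\ z_1\text{ exceptional})\le N^{-\kappa/2}(N\delta^2)^m.$$

*(b) Suppose the centres form clusters of size one or two. Let distances be at least $\beta/4$ between clusters and at least $N^{-1/2-\kappa}$ within them. Then, with $C$ independent of $\kappa$,*
$$\mathbb P(F_*,\ \text{each pair has a non-exceptional point})\le N^{C\kappa}(N\delta^2)^m.$$

*Proof.* By Lemma 3 we may work on $\mathcal E$. Apply the Schwarz lemma to $\det W_j$ on the disc of radius $\varrho_j$. On $F(z_j)$, w.o.p.,
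$$|\det W_j(z_j)|\le N^{Ca}\sqrt N\,\delta\,\Theta_j.$$
A second level within $2N^{-1/2-\kappa}$ improves this by the factor $N^{Ca-\kappa}\Theta_j$.

In (a), condition (8) holds with $\alpha$ constant. Apply (10) and average over $A$, using the moments of $\Theta_j$ from Lemma 3. The event $\sigma_1(X'-z_1)<N^{-1-\kappa}$ depends only on $A$ and has probability at most $CN^{-2\kappa}\log N$. Cauchy–Schwarz handles this case.

In (b), the angle between the kernels of a pair is at least $cN^{-20\kappa}$. This follows from Lemma 6 for distances up to $N^{-1/2+\kappa}$, and from (4) beyond. Overlaps between different clusters are $O_\prec(N^{-1/10})$, again by (4). So (8) holds with $\alpha=cN^{-20\kappa}$, and (10) gives the claim. ∎

### D. Proof of Theorem 3

Fix $s$. A *hit* is a set of $\ell$ levels in $\Omega$, at mutual distance at least $\beta$, with least defect at most $s\delta_N$. By Section V A, the restriction to distances at least $\beta$ loses nothing with probability tending to one.

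Two distinct hits are *adjacent* if they contain levels within distance $\beta$. A hit adjacent to no other hit is *isolated*.

Fix $q$, and count ordered $q$-tuples of pairwise non-adjacent hits with $M/\delta_N$ in prescribed intervals. By Theorem 1 and Section V A, the mean count tends to the corresponding factorial moment of the stated Poisson process.

It suffices to show that the mean number of such tuples with a non-isolated member tends to zero. The isolated hits then have Poisson factorial moments. The case $q=1$ shows that all hits are isolated with probability tending to one.

Use Lemma 7 for up to $(q+1)\ell$ points, with $D$ large. Each square contains $O_\prec(1)$ levels. Summing part (a) over squares shows that tuples with an exceptional centre have mean number $O(N^{-\kappa/3})$.

For any other tuple, choose an additional hit adjacent to one of its members. Suppose that it shares $j$ levels with the tuple. The centres of its other levels are at distance at least $N^{-1/2-\kappa}$ from the old centres. Pair each new centre with the old centre within $\beta/3$, if there is one. These clusters satisfy the hypotheses of part (b).

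Summing (b) over squares bounds the mean count by $N^{C\kappa+a}N^{(q+1)\ell-j}$ times the volume of the slightly enlarged configuration set. Apart from the factor $N^{C\kappa+a}$, the result is as follows.

- If $j=0$, it is $O(\beta^2)$. One free coordinate of the new hit must lie near an old level.
- If $1\le j\le r$, it is $O(N^{\ell-j}\delta_N^{2(\ell-r)})=O(N^{-j})$.
- If $r<j<\ell$, it is $O((N\delta_N^2)^{\ell-j})$. Interpolation locates every new level to within $O(\delta_N)$.
- If $j=\ell$, it is $O(\delta_N^2)$, because the new hit imposes a nontrivial linear condition on $\mathcal P^q$.

To check the last point, suppose the new hit takes $p$ levels from the first old hit, where $1\le p<\ell$. If its equations held identically on $\mathcal P^q$, we could set the other sequences to zero. This would give a space of dimension $\min(p,r)$ of elements of $\mathcal P$ vanishing in $\ell-p$ given positions. But that space has dimension only $\max(r-\ell+p,0)$.

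Each of the four bounds is a negative power of $N$ independent of $\kappa$. Choosing $\kappa$ small completes the proof. ∎

## VI. Comparison

For the Ginibre ensemble the correlation functions are determinants, and Theorem 1 can be read off from the kernel. The $N$-dimensional calculation in [2] keeps only the identity permutation in such a determinant. That is not exact at finite $N$. Theorem 1 shows that it is asymptotically correct for separated bulk levels, and that the answer is the same for every entry law of Section II.

Let $p_r$ be the density of $\Delta^rz$ for $r+1$ independent uniform points of $\Omega$. Fix $w\in\mathbb C$, and let $N^{-D}\le x\to0$. By Theorem 1, the mean number of chains of length $r+1$ with $|\Delta^rZ-w|\le x$ is
$$(p_r(w)+o(1))\,\pi x^2(NR^2)^{r+1}.$$
The coefficients of $\Delta^r$ sum to zero, so $p_r$ is a convolution of uniform laws on centred discs. It is therefore radial and non-increasing.

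The maximum at the origin observed in [2] thus persists for all orders $r\ge2$, at every polynomial resolution. However, the Poisson ensemble of independent points has the same maximum, of the same height. It also has the same limit in Theorem 3. The conclusion is the following.

*To leading order, separated bulk levels form on average exactly as many equally spaced patterns of fixed length as independent points do, at every polynomially small tolerance.*

We have not treated the spectral edge, the real axis of real matrices, or resolutions finer than polynomial. The Poisson limit is proved only for complex matrices, because we use (E5). For general entries, chains containing two levels closer than $N^{-1/2+\epsilon}$ are excluded. For the complex Ginibre ensemble this last restriction can be dropped, since Hadamard's inequality bounds every $m$-point function by $(N/\pi)^m$.
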